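\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tA}{\tilde{A}}
\DeclareMathOperator{\artanh}{artanh}

\title{Amplification by Averaging in Hyperbolic Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensitivity bounds for hyperbolic graph neural networks (GNNs) contain a curvature factor that grows exponentially with depth, which has raised the hope that curvature can counteract over-squashing. We ask whether curvature can produce such growth unaided, in a network that does nothing but average neighbors in each node's own tangent space. We prove that it can. First, we construct bounded periodic features in the hyperbolic plane for which the curvature factor is attained exactly at every depth. Sensitivity then grows exponentially with the distance between nodes. Second, we find a fixed undirected regular graph and an open set of inputs in hyperbolic $3$-space on which averaging drives every pair of neighbors apart at linear speed, while the sensitivity of every node grows exponentially. Thus hyperbolic averaging need not over-smooth, and the standard Riemannian consensus iteration can diverge with positive probability.
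\end{abstract}

\section{Introduction}

Repeated neighborhood averaging causes two well-known problems in deep GNNs. Node features converge to a common value, which is called \textit{over-smoothing} \cite{li}, and they depend only weakly on distant inputs, which is called \textit{over-squashing} \cite{alon}. The second effect is measured by the Jacobian of one node's feature with respect to another node's input. After $\ell$ layers, this Jacobian is controlled by an entry of $\tA^\ell$, where $\tA$ is the normalized adjacency matrix \cite{topping,digiovanni}.

Balla \cite{balla} studied GNNs that aggregate in the tangent space of a reference point on a Riemannian manifold. In negative curvature, the resulting upper bound has an extra factor $\beta^\ell$ with $\beta>1$. That work leaves open whether the factor can make up for the decay of $\tA^\ell$, and it suggests letting the reference point depend on the node's current feature. The choice of aggregation matters here. With one fixed reference point, the exponential and logarithmic maps of consecutive linear layers cancel \cite{alvarado}. With exact Fr\'echet means, the contraction property of barycenters \cite{sturm} bounds the Jacobian by $(\tA^\ell)_{ij}$. Neither choice lets a curvature factor accumulate.

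We therefore take each node's own feature as its reference point, as in the aggregation step of Hyperbolic Graph Convolutional Networks \cite{chami}. We remove the activation and the trainable weights, and ask: \textbf{can averaging alone keep amplifying sensitivity at every depth?} For this to happen the features must never settle, since $\beta$ tends to $1$ as they approach each other.

The available theory points toward settling. Our layer is the Riemannian consensus iteration of Tron, Afsari and Vidal \cite{tron}. It is gradient descent on a geodesically convex energy whose only critical points are the constant features. For features that stay in a set of large diameter $D$, step sizes of order $1/D$ give descent \cite{tron} and linear contraction \cite{chen,sahinoglu}. Energy decay has also been reported for hyperbolic GNNs with other aggregation rules \cite{deephgcn,reshgcn}. On the negative side, a single consensus step can leave a convex set \cite{finite}, unit-step gradient descent for the mean of \textit{fixed} data can fail to converge \cite{bini}, and non-symmetric weights can produce attracting rotations on spheres \cite{sidorenko}. We know of no earlier example in which consensus fails on a fixed connected undirected graph in hyperbolic space.

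We give two such examples, and both answer our question affirmatively. Theorem~\ref{thm:periodic} holds for every step size and attains the factor $\beta^\ell$ exactly, with bounded features. Theorem~\ref{thm:open} holds for the standard GNN normalization and on an open set of inputs.

\section{Hyperbolic GNNs with Local Reference Points}

Let $\HH^d$ be hyperbolic space of curvature $-1$. Appendix~\ref{app:geometry} collects the facts about it that we use. Let $G=(V,E)$ be a connected, undirected, unweighted graph that is regular of degree $\Delta$. The usual normalizations of its adjacency matrix $A$ then all equal $\tA=(A+I)/(\Delta+1)$. For a step size $\tau\in(0,1]$, we study the layer
\begin{equation}\label{eq:layer}
x_i^{(\ell+1)}=\exp_{x_i^{(\ell)}}\big(v_i^{(\ell)}\big),
\qquad
v_i^{(\ell)}=\tau\sum_{j}\tA_{ij}\log_{x_i^{(\ell)}}\big(x_j^{(\ell)}\big).
\end{equation}
This is the Riemannian GNN of \cite{balla} with identity activation, weight matrix $\tau I$, and reference point $x_i^{(\ell)}$. Norms of Jacobians are operator norms for the Riemannian metric.

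In Euclidean space, \eqref{eq:layer} is multiplication by the stochastic matrix $(1-\tau)I+\tau\tA$. Every input on a finite graph then converges to consensus, and no Jacobian $\partial x_i^{(\ell)}/\partial x_j^{(0)}$ has norm above $1$. For nodes at distance $\ell$, the norm is $\tau^\ell(\tA^\ell)_{ij}$.

\section{Sensitivity Analysis}

Write $\beta(r)=\sinh(r)/r$. At the first layer where node $j$ can influence node $i$, the chain rule argument of \cite{balla} applies to \eqref{eq:layer}. We record the bound together with a case of equality.

\begin{lemma}\label{lem:bound}
Let $d\ge2$, let $i,j$ be at distance $\ell\geq1$ in $G$, and let $I$ be the set of nodes on shortest paths between them. If $\|v_a^{(t)}\|\le r$ for all $a\in I$ and $t<\ell$, then
\[
\left\|\frac{\partial x_i^{(\ell)}}{\partial x_j^{(0)}}\right\|\le \tau^\ell\beta(r)^\ell(\tA^\ell)_{ij}.
\]
Equality holds if all nodes of $I$ share one feature, which alternates from layer to layer between two points at distance $r$.
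\end{lemma}

The proof is in Appendix~\ref{app:bound}. The difficulty is to sustain such an oscillation. Some other nodes must pull on the oscillating ones, and since edges are undirected, those nodes are pulled in return. The next lemma balances all of these forces on a complete graph.

\begin{lemma}\label{lem:periodic}
Fix $\nu>4$. Let the integer $m$ tend to infinity and let $w>0$ satisfy $m^2w\to\nu/(\nu-1)$. Put $N=4m+12$. For large $m$, the iteration
\[
x_i\mapsto\exp_{x_i}\Big(w\sum_{j=1}^N\log_{x_i}x_j\Big),\qquad i=1,\dots,N,
\]
has an orbit of period $6$ in $(\HH^2)^N$. Its features lie in a set of $16$ points of diameter $(\frac{\nu-1}{2}+o(1))\,m\log m$. All but $12$ nodes alternate between two points at distance $r=(\nu+o(1))\log m$.
\end{lemma}

The orbit, constructed in Appendix~\ref{app:periodic}, consists of two distant clusters. Each node sets off almost exactly toward the opposite cluster. Its own cluster deflects it slightly, and because geodesics diverge exponentially, it ends the step about as far from the opposite cluster as it began.

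We can attach this orbit to any regular graph $G_0$ of large degree, whatever its bottlenecks. The Cartesian product $G_0\,\square\,K_N$ consists of $N$ copies of $G_0$, with the $N$ copies of each node joined to one another.

\begin{theorem}\label{thm:periodic}
Fix $\tau\in(0,1]$ and $p>0$. For every sufficiently large $k$ there are $N=\Theta(\sqrt k)$ and $r>0$ with the following property. For every connected $k$-regular graph $G_0$, the layer \eqref{eq:layer} on $G_0\,\square\,K_N$ has an orbit of period $6$ in a subset of $\HH^2$ of diameter $O(\sqrt k\log k)$. In all but $12$ copies of $G_0$, every step has length $r$, and every pair of nodes $i,j$ of the copy satisfies
\[
\left\|\frac{\partial x_i^{(\ell)}}{\partial x_j^{(0)}}\right\|
=\tau^\ell\beta(r)^\ell(\tA^\ell)_{ij}\ \ge\ k^{p\ell},
\qquad \ell=d_{G_0}(i,j).
\]
\end{theorem}

The proof is in Appendix~\ref{app:thm1}. The implied constants depend only on $\tau$ and $p$, so one bounded input serves all these pairs at all distances. The theorem holds in every $\HH^d$ with $d\geq2$, since $\HH^2$ is a totally geodesic subspace.

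The equality also applies to the model analyzed in \cite{balla}, where reference points are prescribed in advance. Prescribing them to follow our orbit changes neither the orbit nor the Jacobians above. Appendix~\ref{app:example} works out the consequences for regular trees and complete graphs.

\section{Robustness Results}

The features in Theorem~\ref{thm:periodic} are finely tuned, so one might still expect almost every input to over-smooth. Our second result rules this out.

\begin{theorem}\label{thm:open}
Let $\tau=1$. There are a finite connected regular graph $G=(V,E)$, a constant $c>0$, and a nonempty open set $U\subset(\HH^3)^V$ such that, for every input in $U$ and all large $\ell$,
\[
d\big(x_i^{(\ell)},x_j^{(\ell)}\big)\ge c\ell\quad\text{for every }\{i,j\}\in E,
\qquad
\max_{j}\left\|\frac{\partial x_i^{(\ell)}}{\partial x_j^{(0)}}\right\|\ge e^{c\ell}\quad\text{for every }i\in V.
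\]
\end{theorem}

In particular, this happens with positive probability under any input distribution of full support. The proof starts from the observation that, for widely separated features, the layer becomes a rational map on the ideal boundary $\hat\CC=\CC\cup\{\infty\}$ of $\HH^3$. Fix an origin $o$.

\begin{lemma}\label{lem:boundary}
Fix finitely many numbers $a_j>0$. Along a sequence $D\to\infty$, suppose that points $x,x_j\in\HH^3$ satisfy
\[
x\to z\in\hat\CC,\qquad x_j\to z_j\in\hat\CC\setminus\{z\},\qquad d(o,x)/D\to h>0,\qquad d(o,x_j)/D\to h_j>0.
\]
Put $s=\sum_ja_j(h+h_j)$ and $W_j=a_j(h+h_j)/s$, and assume $s>h$. Then $x'=\exp_x(\sum_ja_j\log_xx_j)$ satisfies $d(o,x')/D\to s-h$ and $x'\to z'$, where
\begin{equation}\label{eq:rule}
\frac1{z-z'}=\sum_j\frac{W_j}{z-z_j}.
\end{equation}
\end{lemma}

Equation \eqref{eq:rule} says that $z'$ is the weighted mean of the $z_j$ in any M\"obius coordinate in which $z=\infty$. This is the classical center of gravity with respect to a point \cite[Part V]{polya}. In this form the rule makes sense on all of $\hat\CC$ and commutes with M\"obius maps.

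For a stochastic matrix $P$ with zero diagonal, let $\Psi_P$ be the map that applies \eqref{eq:rule} to each point $z_a$ of a tuple, with weights $P_{ab}$. We need an orbit of $\Psi_P$ that keeps returning to its shape while moving steadily through space.

\begin{lemma}\label{lem:swimmer}
There are symmetric nonnegative integer weights $m_{ab}$ on six nodes, with $m_{aa}=0$ and with connected non-bipartite support, for which the following holds. Put $\pi_a=\sum_bm_{ab}$ and $P_{ab}=m_{ab}/\pi_a$. Then $\Psi_P$ has an orbit $z(t)$, consisting of tuples of distinct points of $\CC\setminus\{0\}$, such that
\[
z(t+6)=\Lambda z(t),\qquad 0<|\Lambda|<1.
\]
Moreover:
\begin{enumerate}
\item[(i)] on tuples modulo M\"obius maps, the derivative of $\Psi_P^6$ at $z(0)$ has spectral radius less than $1$;
\item[(ii)] $\big|\Lambda^{-1}\prod_{t=0}^5\partial z_a(t+1)/\partial z_a(t)\big|<1$ for each node $a$.
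\end{enumerate}
\end{lemma}

Symmetric weights force the total momentum of the six points to vanish, in the sense of \eqref{eq:momentum} below. The points travel nonetheless by changing shape cyclically. This is a discrete analogue of the swimming in curved space described by Wisdom \cite{wisdom} and by Avron and Kenneth \cite{avron}. Here the stroke is generated by the averaging itself, and it is attracting.

To prove Theorem~\ref{thm:open}, we replace each of the six nodes by a large cell, take two copies of the resulting graph, and join them by a perfect matching. The two copies swim away from each other. The matching is too weak to stop them, but its long edges keep the steps long enough for Lemma~\ref{lem:boundary} to apply forever. The proofs are in Appendices~\ref{app:boundary}--\ref{app:thm2}.

\section{Discussion}

We have shown that the exponential curvature factor in the sensitivity bound is real. It can be attained at all depths with bounded features and no trainable parameters, and it can outweigh the decay of $\tA^\ell$. We have also shown that local tangent space aggregation admits no unconditional over-smoothing theorem in $\HH^3$, even for almost every input on a regular graph.

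These are existence results, and they do not show that the amplification helps with learning. Theorem~\ref{thm:periodic} requires large degree and special inputs. In Theorem~\ref{thm:open} the graph and the initial distances are large, and we have not estimated them. The growth there comes from features escaping to infinity, so in practice it would appear as exploding gradients. Both results identify behavior that exact Fr\'echet aggregation excludes and that its one-step approximation \eqref{eq:layer} permits.

We do not know whether Theorem~\ref{thm:open} holds for small $\tau$ or for $d\ne3$. Our stability argument uses the complex structure of the boundary of $\HH^3$. For $d>3$ the same diverging orbits exist, but we have not shown that they fill an open set. It would also be useful to know whether Theorem~\ref{thm:periodic} has an analogue on the binary tree.

\appendix

\section{Hyperbolic Geometry}\label{app:geometry}

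\subsection{Exponential and Logarithmic Maps}
We use the upper half-space model. Points are pairs $(z,y)$ with $y>0$, where $z\in\mathbb R$ for $\HH^2$ and $z\in\CC$ for $\HH^3$. The origin is $o=(0,1)$. Tangent vectors are written by their horizontal and vertical components in the standard orthonormal frame. For $x=(z,y)$ and $x'=(z+u,y')$,
\begin{equation}\label{eq:log}
\cosh d(x,x')=1+\frac{|u|^2+(y'-y)^2}{2yy'},\qquad
\log_xx'\ \text{ points along }\ \big(2yu,\ |u|^2+y'^2-y^2\big).
\end{equation}
For a unit vector $(\zeta,\xi)$ and $r\ge0$,
\begin{equation}\label{eq:exp}
\exp_x\big(r(\zeta,\xi)\big)=\left(z+\frac{y\zeta\sinh r}{\cosh r-\xi\sinh r},\ \frac{y}{\cosh r-\xi\sinh r}\right).
\end{equation}
The differential of $\exp_x$ at $v$ multiplies the component orthogonal to $v$ by $\beta(\|v\|)$ and then applies parallel transport along the geodesic. Hence the differential of $\log_x$ has norm at most $1$, and it is the identity at $x$.

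\subsection{The Ideal Boundary}
M\"obius maps of $\hat\CC$ extend to the orientation-preserving isometries of $\HH^3$, which act transitively on unit tangent vectors. The \textit{direction} of $x\neq o$ is the ideal endpoint of the ray from $o$ through $x$. The Busemann function of $\omega\in\hat\CC$ is
\[
b_\omega(x)=\lim_{x'\to\omega}\big(d(x,x')-d(o,x')\big).
\]
The limit is locally uniform in $x$, and $b_\infty(z,y)=-\log y$.

We also use the following consequence of the laws of cosines and sines. Suppose that two sides of a triangle have large lengths $R,R'$ and meet at an angle bounded away from $0$. Then the third side has length $R+R'+O(1)$, and the other two angles tend to $0$ as $R,R'\to\infty$. We call this the \textit{triangle estimate}.

\section{Example: Regular Trees and Complete Graphs}\label{app:example}

Orbits of \eqref{eq:layer} lift to covering graphs. Take $\tau=1$ in Theorem~\ref{thm:periodic} and pass to the universal cover, a regular tree of degree $\Delta=k+N-1=k+O(\sqrt k)$. Each oscillating copy of $G_0$ lifts to a union of $k$-regular subtrees. By Lemma~\ref{lem:bound}, two nodes at distance $\ell$ in such a subtree have sensitivity $(\beta(r)/(\Delta+1))^\ell\ge k^{p\ell}$. The Euclidean value is $(\Delta+1)^{-\ell}$.

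Next let $\tau\to0$, and take $G=K_N$ with $m=\lfloor5/\tau\rfloor$ and $N=4m+12$. Then $w=\tau/N$ satisfies $m^2w\to5/4$, so Lemma~\ref{lem:periodic} applies with $\nu=5$. It gives a periodic orbit of diameter $D=(10+o(1))\tau^{-1}\log(1/\tau)$. Thus consensus can fail at step size $(10+o(1))\log(D)/D$. Even on a fixed complete graph, the step sizes of order $1/D$ used in \cite{tron,chen,sahinoglu} cannot be enlarged by more than a factor $O(\log D)$.

\section{Proof of Lemma \ref{lem:bound}}\label{app:bound}

\begin{proof}
The chain rule writes the Jacobian as a sum over walks of length $\ell$ from $j$ to $i$, with pauses allowed. Since $d_G(i,j)=\ell$, these walks are shortest paths and have no pauses. Each factor therefore has the form
\[
\frac{\partial x_a^{(t+1)}}{\partial x_b^{(t)}}
=\tau\tA_{ab}\;D\exp_{x_a^{(t)}}\big|_{v_a^{(t)}}\circ D\log_{x_a^{(t)}}\big|_{x_b^{(t)}},\qquad a\ne b.
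\]
Its norm is at most $\tau\tA_{ab}\beta(r)$, and summing over paths gives the bound.

In the case of equality, every $D\log$ is the identity and all steps run along one geodesic. In a parallel orthonormal frame along that geodesic, each factor equals $\tau\tA_{ab}\operatorname{diag}(1,\beta(r),\dots,\beta(r))$. The Jacobian is then $\tau^\ell(\tA^\ell)_{ij}\operatorname{diag}(1,\beta(r)^\ell,\dots,\beta(r)^\ell)$.
\end{proof}

\section{Proof of Lemma \ref{lem:periodic}}\label{app:periodic}

\begin{proof}
Put $t=1/m$, $L=\log m$ and $\theta=\nu/(\nu-1)$, so that $w=(\theta+o(1))t^2$.

\underline{Step 1: The configuration.} We use eight parameters $(h_0,h_1,h_2,h_3,a,b,c,\hat\nu)$. They range over a small closed ball centered at
\begin{equation}\label{eq:solution}
h_0=\frac\nu2,\quad h_1=h_2=\frac\nu2+1,\quad h_3=\frac\nu2-1,\quad
a=c=\frac{2(\nu-3)}{\nu-1},\quad b=2,\quad\hat\nu=\nu.
\end{equation}
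On this ball we have $h_0,h_1,h_2>2$, $h_3>1$, $a>0$ and $0<c<b$. All estimates below are uniform on it. Define
\[
p_0=(1,t^{h_0}),\quad p_1=(1-at^2,t^{h_1}),\quad p_2=(1+bt,t^{h_2}),\quad p_3=(-1-ct,t^{h_3}).
\]
Let a bar denote the reflection $(z,y)\mapsto(-z,y)$. The eight points $p_n,\bar p_n$ form the \textit{near cluster}. The \textit{far cluster} is its image under the inversion $x\mapsto e^\rho x/|x|^2$, where $|x|$ is the Euclidean norm and $\rho=\hat\nu mL/(2\theta)$. Place $m$ nodes at $p_0$ and at each of its three images, and one node at each of the other twelve points. The reflection and the inversion are commuting isometric involutions that preserve this multiset.

Let $\varsigma$ be the permutation of the sixteen points that commutes with both involutions and satisfies
\[
p_0\mapsto\bar p_0,\qquad p_1\mapsto p_2\mapsto p_3\mapsto p_1.
\]
It preserves multiplicities and has order $6$. The update of a node depends only on its position and on the multiset. By symmetry, it therefore suffices to solve the eight real equations
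\begin{equation}\label{eq:balance}
\log_{p_n}\varsigma(p_n)=w\sum_{j=1}^N\log_{p_n}x_j,\qquad n=0,1,2,3.
\end{equation}

\underline{Step 2: The limiting equations.} Let $x=(z,y)$ be one of the $p_n$, and let $x'=(z+u,y')$ be any other of the sixteen points. The inequalities in Step 1 give $y,y'=o(|u|)$. Hence \eqref{eq:log} yields
\[
d(x,x')=\log\frac{u^2}{yy'}+o(1),\qquad
\log_xx'=d(x,x')\Big(\frac{2y}{u}(1+o(1)),\ 1+o(1)\Big).
\]

Divide the vertical components of \eqref{eq:balance} by $L$. The near cluster has total weight $O(t)$ and lies within distance $O(L)$, so its contribution tends to $0$. The far cluster has total weight $(2\theta+o(1))t$ and lies at distance $\rho+O(L)$, so its contribution tends to $\hat\nu$. The limiting equations are
\begin{equation}\label{eq:vertical}
2h_0=\hat\nu,\qquad h_1+h_2-2=\hat\nu,\qquad h_2+h_3=\hat\nu,\qquad h_3+h_1=\hat\nu.
\end{equation}

Divide the horizontal components by $2yL$. A point $x'$ of multiplicity $M$ then contributes $(1+o(1))Mw\,d(x,x')/(Lu)$. The far cluster contributes $O(e^{-\rho})$. Every near point contributes $O(t)$, with four exceptions: $p_1$ acting on $p_0$, $p_0$ acting on $p_1$ and on $p_2$, and $\bar p_0$ acting on $p_3$. After multiplying the equation at $p_1$ by $t$, we obtain the limits
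\begin{equation}\label{eq:horizontal}
\begin{aligned}
h_0&=\frac{\theta(h_0+h_1-4)}a, &\qquad \frac{h_1+h_2-2}{b}&=\frac{\theta(h_0+h_1-4)}a,\\
\frac{h_2+h_3}2&=\frac{\theta(h_0+h_2-2)}b, & \frac{h_3+h_1}2&=\frac{\theta(h_0+h_3-2)}c.
\end{aligned}
\end{equation}

\underline{Step 3: Solving the equations.} The linear system \eqref{eq:vertical} is nonsingular in the $h_n$. It gives $h_0=\hat\nu/2$, $h_1=h_2=\hat\nu/2+1$ and $h_3=\hat\nu/2-1$. Substituting these values and subtracting the first equation of \eqref{eq:horizontal} from the second, we are left with
\[
\frac{\hat\nu}b=\frac{\hat\nu}2,\qquad
\frac{\theta(\hat\nu-1)}b=\frac{\hat\nu}2,\qquad
\frac{\theta(\hat\nu-3)}a=\frac{\hat\nu}2,\qquad
\frac{\theta(\hat\nu-3)}c=\frac{\hat\nu}2.
\]
The point \eqref{eq:solution} solves this system. Its Jacobian there, in the variables $(b,\hat\nu,a,c)$, is triangular with nonzero diagonal, because $\theta\neq1$ and $\nu>3$. Thus \eqref{eq:solution} is a nondegenerate solution of the eight limiting equations.

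The rescaled equations \eqref{eq:balance} are continuous in the parameters and converge uniformly to these limits. By invariance of the Brouwer degree, they have exact solutions for large $m$, which can be chosen to converge to \eqref{eq:solution}. Finally, $d(p_0,\bar p_0)=(\nu+o(1))L$, and the diameter is $\rho+O(L)=(\frac{\nu-1}2+o(1))mL$.
\end{proof}

\section{Proof of Theorem \ref{thm:periodic}}\label{app:thm1}

\begin{proof}
Choose $\nu>\max\{4,2p+2\}$. Put $\theta=\nu/(\nu-1)$, $m=\lfloor\sqrt{\theta k/\tau}\rfloor$ and $N=4m+12$. The product graph has degree $k+N-1$, so each edge has weight $w=\tau/(k+N)$ in \eqref{eq:layer}. As $k\to\infty$, we have $m^2w\to\theta$.

Give every node in the $n$th copy of $G_0$ the $n$th feature from Lemma~\ref{lem:periodic}. Edges inside a copy contribute zero to \eqref{eq:layer}, so the copies follow the periodic orbit of that lemma. A shortest path between two nodes of one copy stays in that copy. Hence Lemma~\ref{lem:bound} holds with equality in each of the $4m$ oscillating copies. Since $\tau^\ell(\tA^\ell)_{ij}\ge w^\ell$ and
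\[
w\beta(r)=k^{-1}m^{\nu+o(1)}=k^{\nu/2-1+o(1)}\ge k^p
\]
for large $k$, the lower bound follows.
\end{proof}

\section{Proof of Lemma \ref{lem:boundary}}\label{app:boundary}

\begin{proof}
After applying a convergent sequence of rotations about $o$, we may assume that $x=(0,Y)$ with $\log Y=(h+o(1))D$. Then $z=\infty$, the $z_j$ are finite, and $z'=\sum_jW_jz_j$. By \eqref{eq:log}, the vector $\log_xx_j$ has length $(h+h_j+o(1))D$ and unit direction
\[
\big((2z_j+o(1))/Y,\ -1+o(1)\big).
\]
So $\sum_ja_j\log_xx_j$ has length $r=(s+o(1))D$ and unit direction $((2z'+o(1))/Y,-1+o(1))$. By \eqref{eq:exp},
\[
x'=\big(z'+o(1),\ (1+o(1))Ye^{-r}\big).
\]
The height is $e^{-(s-h+o(1))D}$, which proves both claims.
\end{proof}

\section{Proof of Lemma \ref{lem:swimmer}}\label{app:swimmer}

Put $S(z,w)=(z+w)/(z-w)$, so that $S(z,0)=1$ and $S(z,\infty)=-1$. For $z\in\CC\setminus\{0\}$, the rule \eqref{eq:rule} is equivalent to
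\begin{equation}\label{eq:Sform}
S(z,z')=\Sigma:=\sum_jW_jS(z,z_j),\qquad\text{that is,}\qquad -z'=z\,\frac{1-\Sigma}{1+\Sigma}.
\end{equation}
Since $S$ is antisymmetric and $m_{ab}$ is symmetric, every orbit of $\Psi_P$ in $\CC\setminus\{0\}$ satisfies
\begin{equation}\label{eq:momentum}
\sum_a\pi_aS\big(z_a(t),z_a(t+1)\big)=0.
\end{equation}

To work modulo M\"obius maps, fix a small $\phi>0$ and put $(e_1,e_2,e_3)=(-1,e^{i\phi},e^{-i\phi})$. For a tuple $u$, let $\gamma_u$ be the M\"obius map that sends $e_n$ to $\Psi_P(u)_n$ for $n=1,2,3$. Define the normalized map $\mathcal R(u)=\gamma_u^{-1}\Psi_P(u)$. On tuples that begin with $(e_1,e_2,e_3)$, it represents $\Psi_P$ modulo M\"obius maps. An orbit $u(t)$ of $\mathcal R$ gives the orbit $z(t)=\gamma_{u(0)}\cdots\gamma_{u(t-1)}u(t)$ of $\Psi_P$.

Let $c_a(t)$ be the derivative of $\gamma_{u(t)}^{-1}\Psi_P(u)_a$ with respect to $u_a$ at $u=u(t)$, with the M\"obius factor held fixed. For a $6$-periodic orbit $u(t)$, the product $\prod_{t=0}^5c_a(t)$ does not depend on the local coordinates used. By the chain rule, it equals the expression inside the absolute value in (ii).

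\begin{proof}
\underline{Step 1: An attracting cycle of period three.} Let $f(y)=y-\kappa y/(1+y^2)$. A number $y_0\in(0,1)$ is a critical point of $f$ when $\kappa=(1+y_0^2)^2/(1-y_0^2)$. With this choice of $\kappa$, its orbit begins
\[
y_0,\ -3y_0,\ 0,\ 0\quad\text{if }y_0^2=\tfrac35,
\qquad
y_0,\ -4y_0,\ -\tfrac87y_0,\ \tfrac{304}{77}y_0\quad\text{if }y_0^2=\tfrac23.
\]
By continuity, some intermediate $y_0$ satisfies $f^3(y_0)=y_0$. Fix the corresponding $\kappa$. The only fixed point of $f$ is $0$, so this is a cycle of exact period $3$ with multiplier $0$.

Put $\alpha=\kappa\phi^2/4$. As $\phi\to0$, the map
\[
f_\phi(y)=y-\frac2\phi\artanh\Sigma(y),\qquad \Sigma(y)=\frac{\alpha\sinh\phi y}{\cosh\phi y-\cos\phi},
\]
converges to $f$ in $C^1$ on compact intervals. Fix $\phi\in(0,\pi/2)$ so small that $\alpha<1$ and $f_\phi$ has a $3$-cycle with multiplier of modulus less than $1$.

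Let $\Sigma_0,\Sigma_1,\Sigma_2\in(-1,1)$ be the values of $\Sigma$ on this cycle. None is zero, and $\sum_t\artanh\Sigma_t=0$. The addition formula for $\tanh$ gives
\begin{equation}\label{eq:M0}
M_0:=\Sigma_0+\Sigma_1+\Sigma_2=-\Sigma_0\Sigma_1\Sigma_2\ne0.
\end{equation}

\underline{Step 2: The weights.} We start with real weights that depend on small parameters $\varepsilon,\varepsilon',\eta$. Put
\[
w_1=\frac{\cos\phi-\varepsilon}{1+\cos\phi},\qquad w_2=w_3=\frac{1+\varepsilon}{2(1+\cos\phi)},
\]
so that $\sum_nw_n=1$ and $\sum_nw_ne_n=\varepsilon$. The nonzero weights are
\begin{gather*}
m_{12}=m_{13}=\cot\tfrac\phi2,\qquad m_{23}=\tan\phi,\qquad m_{4n}=m_{5n}=\eta w_n\quad(n=1,2,3),\\
m_{62}=m_{63}=\eta\varepsilon'\alpha/2,\qquad m_{64}=m_{65}=\eta\varepsilon'(1-\alpha)/2.
\end{gather*}
For positive parameters, the support is connected and contains a triangle. The matrix $P$ extends smoothly to $\varepsilon=\varepsilon'=\eta=0$. It is invariant under the exchange $\Theta$ of nodes $4$ and $5$.

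\underline{Step 3: The orbit at $\varepsilon=\varepsilon'=\eta=0$.} Whenever $\eta=0$, nodes $1,2,3$ see only each other. We have $S(e_2,e_3)=-i\cot\phi$ and $S(e_2,e_1)=-S(e_3,e_1)=i\tan(\phi/2)$. So $\Sigma=0$ in \eqref{eq:Sform} for these three nodes, and $\gamma_u(z)=-z$. Using $2z\,\partial_zS=1-S^2$, we find
\[
c_n=\sum_{b\neq n,\ b\le3}P_{nb}S(e_n,e_b)^2,\qquad\text{so}\qquad
c_1=-\tan^2\tfrac\phi2,\quad c_2=c_3=-\frac{\cos\phi}{1+\cos\phi}.
\]
All three have modulus less than $1$.

When also $\varepsilon'=0$, nodes $4$ and $5$ see only $e_1,e_2,e_3$. Let $\mu=\sum_nw_ne_n^2$. Then $|\mu|<1$, because the $e_n^2$ are not all equal. Expanding \eqref{eq:rule} at $\infty$ and using the symmetry $u\mapsto1/u$ shows that $\mathcal R$ acts on each of these two nodes by
\begin{equation}\label{eq:poles}
\begin{aligned}
u'&=-\varepsilon-(\mu-\varepsilon^2)/u+O(u^{-2})&&\text{near }\infty,\\
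1/u'&=-\varepsilon-(\mu-\varepsilon^2)u+O(u^2)&&\text{near }0.
\end{aligned}
\end{equation}
At $\varepsilon=0$, the pair $\{0,\infty\}$ is therefore an attracting $2$-cycle. We start node $4$ at $0$ and node $5$ at $\infty$.

The contributions of nodes $4$ and $5$ to node $6$ then cancel in \eqref{eq:Sform}. For $u_6=e^{\phi y}$ with $y$ real, the remaining sum is $\Sigma(y)$, so $\mathcal R$ acts by $y\mapsto f_\phi(y)$. We start node $6$ on the cycle from Step 1.

This gives a fixed point of $\Theta\mathcal R^3$, and the six points are distinct at every time. The derivative of $\mathcal R$ in $(u_4,u_5,u_6)$ is complex linear and triangular. Hence the eigenvalues of the derivative of $\mathcal R^6$ are $\prod_{t=0}^5c_a(t)$ for $a=4,5,6$. We have shown that this product has modulus less than $1$ for all six nodes. By the implicit function theorem, the fixed point of $\Theta\mathcal R^3$ persists for small parameters, depends smoothly on them, and retains these properties.

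\underline{Step 4: The drift.} Keep $\eta=0$, and take $\varepsilon>0$ small and $\varepsilon'=\varepsilon^{3/2}$. At each time, one of $u_4,u_5$ is near $0$ and the other is near $\infty$. By \eqref{eq:poles} and smooth dependence on $\varepsilon'$, both the first and the reciprocal of the second equal $-\varepsilon/(1+\mu)+O(\varepsilon^{3/2})$. In particular, all six points now lie in $\CC\setminus\{0\}$.

At each step, the terms $S(z_a(t),z_a(t+1))$ for $a=4,5$ are $1+O(\varepsilon^2)$ and $-1+O(\varepsilon^2)$ in some order. The ratios $\pi_4/\eta=\pi_5/\eta=1+O(\varepsilon')$ and $\pi_6/\eta=\varepsilon'$ do not depend on $\eta$. Evaluated on the orbit with $\eta=0$,
\[
M:=\sum_{t=0}^2\sum_{a=4}^6\frac{\pi_a}\eta\,S\big(z_a(t),z_a(t+1)\big)=\varepsilon^{3/2}\big(M_0+o(1)\big)+O(\varepsilon^2).
\]
By \eqref{eq:M0}, we can fix $\varepsilon$ so that $\operatorname{Re}M\ne0$.

Now let $\eta>0$ be small. We have $z(t+3)=\Gamma\Theta z(t)$ for a M\"obius map $\Gamma$ within $O(\eta)$ of $z\mapsto-z$. After applying to the orbit a M\"obius map within $O(\eta)$ of the identity, we may assume $\Gamma(z)=\lambda z$. The points still lie in $\CC\setminus\{0\}$.

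For $n\le3$, write $z_n(t+1)=-e^{\xi_{nt}}z_n(t)$ with $\xi_{nt}=O(\eta)$. Then
\[
\sum_{t=0}^2\xi_{nt}=\log(-\lambda),\qquad S\big(z_n(t),z_n(t+1)\big)=-\tanh(\xi_{nt}/2).
\]
Summing \eqref{eq:momentum} over $t=0,1,2$ gives
\[
\tfrac12(\pi_1+\pi_2+\pi_3)\log(-\lambda)=\eta M+O(\eta^2).
\]
Hence $|\lambda|\ne1$ for small $\eta>0$. Replacing $z$ by $1/z$ if necessary, we obtain $z(t+6)=\Lambda z(t)$ with $0<|\Lambda|<1$.

Finally, perturb the nonzero weights to nearby rationals. The attracting fixed point of $\mathcal R^6$ persists, as does (ii). The M\"obius map carrying $z(0)$ to $z(6)$ still has a multiplier of modulus different from $1$, and its fixed points still avoid the orbit. Move those fixed points back to $0$ and $\infty$, and clear denominators in the weights.
\end{proof}

\section{Proof of Theorem \ref{thm:open}}\label{app:thm2}

\begin{proof}
We keep the notation of Lemma~\ref{lem:swimmer} and Appendix~\ref{app:swimmer}.

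\underline{Step 1: The graph.} Let $q$ be a large prime and put $\Pi=\prod_a\pi_a$. Choose sets $C_{ab}=C_{ba}\subset\mathbb F_q$ of size $\Pi m_{ab}/(\pi_a\pi_b)$. The graph $G_0$ has six cells $V_a=\{1,\dots,\pi_a\}\times\mathbb F_q^2$. Join $(n,x,y)\in V_a$ to $(n',x',y')\in V_b$ when $y+y'-xx'\in C_{ab}$. With $k=q\Pi$, each node of $V_a$ has exactly $kP_{ab}$ neighbors in $V_b$. In particular, $G_0$ is $k$-regular.

For a fixed value of $y+y'-xx'$, let $B$ be the corresponding point--line incidence matrix on $\mathbb F_q^2$. The standard count of common neighbors gives $BB^{\top}=qI+J-J'$. Here $J$ is the all-ones matrix, and $J'$ is the positive semidefinite matrix indicating equal first coordinates. So $B$ has norm at most $\sqrt q$ on vectors of mean zero. Consequently:
\begin{quote}
$(*)$ If $m_{ab}>0$, averaging over neighbors maps mean-zero functions on $V_b$ to mean-zero functions on $V_a$, with norm at most $q^{-1/2}$ in the normalized $\ell^2$ norms.
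\end{quote}
The random walk matrix of $G_0$ thus has the eigenvalues of $P$, and all its other eigenvalues have modulus at most $q^{-1/2}$. Hence $G_0$ is connected and not bipartite.

Let $G=G_0\,\square\,K_2$. Label its two copies of $G_0$ by $+$ and $-$, and write $i^*$ for the twin of $i$ in the other copy. Every edge has weight $\delta=1/(k+2)$ in \eqref{eq:layer}. In each copy, mark one node in each of $V_1,V_2,V_3$.

\underline{Step 2: Coordinates and the limit map.} Fix a point $x_*\in\HH^3$. We describe the features relative to two auxiliary M\"obius maps $g_\pm$, which we update at each layer. Put
\[
o_\pm=g_\pm o,\qquad D=d(o_+,o_-),\qquad D_\pm=d(o_\pm,x_*).
\]
The \textit{state} consists of the following data:
\begin{itemize}
\item for each node $i$ in copy $\pm$, the number $h_i=d(o_\pm,x_i)/D$ and the direction $u_i$ of $g_\pm^{-1}x_i$;
\item the direction $\omega_\pm$ of $g_\pm^{-1}o_\mp$ and the direction $\chi_\pm$ of $g_\pm^{-1}x_*$.
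\end{itemize}

We define a map $T$ on states. For $i$ in copy $\pm$, let $j\sim i$ run over its neighbors in that copy, and set
\begin{equation}\label{eq:heights}
h_i'=\delta\sum_{j\sim i}(h_i+h_j)+\delta(h_i+1+h_{i^*})-h_i.
\end{equation}
Let $\tilde u_i$ be the result of applying \eqref{eq:rule} to $u_i$, with the points $u_j$ and $\omega_\pm$ weighted in proportion to $h_i+h_j$ and $h_i+1+h_{i^*}$. Let $\gamma_\pm$ be the M\"obius map that sends $e_1,e_2,e_3$ to the values of $\tilde u$ at the marked nodes. Set
\[
u_i'=\gamma_\pm^{-1}\tilde u_i,\qquad\omega_\pm'=\gamma_\pm^{-1}\omega_\pm,\qquad\chi_\pm'=\gamma_\pm^{-1}\chi_\pm.
\]
Call a state \textit{admissible} if all $h_i$ and $h_i'$ are positive, each $u_i$ differs from the points it averages, and the three marked values of $\tilde u$ in each copy are distinct. The map $T$ is smooth on the open set of admissible states.

Now apply the true layer \eqref{eq:layer} and replace $g_\pm$ by $g_\pm\gamma_\pm$. We claim that, as $\min(D,D_+,D_-)\to\infty$, the new state is within $o(1)$ of the image of the old state under $T$, and
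\begin{equation}\label{eq:increments}
D'=D+b_{\omega_+}(\gamma_+o)+b_{\omega_-}(\gamma_-o)+o(1),\qquad
D_\pm'=D_\pm+b_{\chi_\pm}(\gamma_\pm o)+o(1).
\end{equation}
The errors are uniform on compact sets of admissible states.

It suffices to check this along convergent sequences of states. The maps $\gamma_\pm$ then converge, so $o_\pm$ move by bounded distances. Moving them one at a time gives \eqref{eq:increments} and the formulas for $\omega'_\pm$ and $\chi'_\pm$. By the triangle estimate at $o_\mp$, the point $g_\pm^{-1}x_{i^*}$ is at distance $(1+h_{i^*})D+O(1)$ from $o$ and converges to $\omega_\pm$. Lemma~\ref{lem:boundary} now gives the formulas for $h_i'$ and $u_i'$, since $D'/D\to1$.

\underline{Step 3: An attracting cycle of $T$.} The recursion \eqref{eq:heights} involves only $h$. It reads $h'=\delta(A-I)h+\delta\mathbf 1$, where $A$ is the adjacency matrix of $G$, and it has the fixed point $h\equiv1/2$. The eigenvalues of $A$ lie in $(-k-1,k+1]$, so those of $\delta(A-I)$ lie in $(-1,1)$. The derivative of $T$ is block triangular, so we may set $h\equiv1/2$ when studying the other coordinates. The two copies then decouple, and we drop the sign. Each node gives weight $\delta$ to each of its $k$ neighbors in its copy, and weight $2\delta$ to $\omega$.

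First consider states in which $u$ is constant on each cell. They form an invariant set, on which $T$ is a map of $(u_1,\dots,u_6,\omega,\chi)$ with weights $(1-2\delta)P_{ab}$ and $2\delta$. This map depends on $q$ only through $\delta$, and it is smooth at $\delta=0$. There it acts on $u$ as $\mathcal R$.

Write the orbit from Lemma~\ref{lem:swimmer} as $z(t)=g(t)u(t)$, where $g(t+1)=g(t)\gamma_{u(t)}$ and $g(t+6)=\Lambda g(t)$. At $\delta=0$, we obtain a $6$-periodic orbit by setting $\omega(t)=\chi(t)=g(t)^{-1}(\infty)$. This point differs from every $u_a(t)$. The eigenvalues of the return map are:
\begin{itemize}
\item those in Lemma~\ref{lem:swimmer}(i);
\item zero, for the three normalized coordinates;
\item $\Lambda$, for each of $\omega$ and $\chi$.
\end{itemize}
All have modulus less than $1$. Also,
\begin{equation}\label{eq:drift}
\sum_{t=0}^5b_{\omega(t)}(\gamma_{u(t)}o)=b_\infty(g(6)o)-b_\infty(g(0)o)=-\log|\Lambda|>0.
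\end{equation}
For large $q$, this attracting orbit persists. It is admissible, it still has $\chi=\omega$, and the sum corresponding to \eqref{eq:drift} remains positive.

It remains to consider perturbations $\dot u$ that are not constant on cells. Take the quotient of the tangent space by the invariant subspace just treated, and identify it with the functions of mean zero on each cell. Variations of $\gamma$ and $\omega$ change $u'$ by a function that is constant on cells, so they disappear in the quotient. For $i\in V_a$, the induced derivative at time $t$ is
\[
\dot u_i'=\tilde c_a(t)\,\dot u_i+\sum_{b:\,m_{ab}>0}\tilde c_{ab}(t)\cdot\big(\text{mean of }\dot u_j\text{ over the neighbors }j\in V_b\text{ of }i\big).
\]
The coefficients are partial derivatives of the six-node system with its M\"obius factor held fixed. They are therefore bounded as $q\to\infty$, and $\tilde c_a(t)\to c_a(t)$. By $(*)$, the product over six steps is within $o(1)$ in norm of multiplication by $\prod_tc_a(t)$ on $V_a$. By Lemma~\ref{lem:swimmer}(ii), its norm is less than $1$ for large $q$. Fix such a $q$. Then $T^6$ has a fixed point at which its full derivative has spectral radius less than $1$.

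\underline{Step 4: The open set.} There are arbitrarily small compact neighborhoods $\mathcal K$ of this fixed point with $T^6(\mathcal K)\subset\operatorname{int}\mathcal K$. Choose one so small that the following hold during six steps of $T$ from $\mathcal K$:
\begin{itemize}
\item all states are admissible, with $h_i>1/3$ and $u_i\ne\chi_\pm$ for $i$ in copy $\pm$;
\item each of the four Busemann terms in \eqref{eq:increments} sums to at least $2c_0$, for some $c_0>0$.
\end{itemize}
By Step 2, there is an $R$ with the following property. If the state lies in $\mathcal K$ and $D,D_+,D_-\ge R$, then six true layers return the state to $\mathcal K$ and increase each of $D,D_+,D_-$ by at least $c_0$. By induction, this continues forever. Single increments are bounded, so the three distances grow linearly in $\ell$.

Choose initial points $o_\pm$ at distance $2R$, with midpoint $x_*$. Choose $g_\pm$ so that $\omega_\pm=\chi_\pm$ take their values at the fixed point. Let $U$ be the set of inputs whose state, for these $g_\pm$, lies in $\operatorname{int}\mathcal K$. The pairs $(h_i,u_i)$ are polar coordinates for the $x_i$, so $U$ is nonempty, open and bounded.

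For inputs in $U$, the triangle estimate shows that every edge $\{i,j\}$ has length at least $(h_i+h_j)D-O(1)$. It also gives $d(x_*,x_i)=D_\pm+h_iD+O(1)$. Both quantities grow linearly in $\ell$, which proves the first claim of the theorem.

\underline{Step 5: Sensitivity.} The layer \eqref{eq:layer} commutes with isometries. Differentiating along a one-parameter group with Killing field $X$ gives
\[
X\big(x_i^{(\ell)}\big)=\sum_j\frac{\partial x_i^{(\ell)}}{\partial x_j^{(0)}}\,X\big(x_j^{(0)}\big).
\]
Let $X$ generate the rotations about an axis through $x_*$ that is perpendicular to the segment from $x_*$ to $x_i^{(\ell)}$. At distance $r$ from the axis, $X$ has length $\sinh r$. Therefore
\[
\sinh d\big(x_*,x_i^{(\ell)}\big)\le\max_j\left\|\frac{\partial x_i^{(\ell)}}{\partial x_j^{(0)}}\right\|\cdot\sum_j\sinh d\big(x_*,x_j^{(0)}\big).
\]
The last sum is bounded on $U$, and the left side grows exponentially in $\ell$ by Step 4. This proves the second claim.
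\end{proof}

\end{document}
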